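# Consistency of ASP with Functions: No High Undecidability without the Infinite Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** With function symbols, consistency of normal answer set programs is $\Sigma^1_1$-complete. Gerlach, Carral, and Hecher showed that it becomes semi-decidable for frugal programs, whose answer sets are all finite. We show that much less than finiteness is needed. View an answer set as the graph that joins each atom and term to its arguments. If a safe normal program has an answer set without the infinite grid as a minor, then it has one of finite treewidth, and this is semi-decidable.

This yields a trichotomy for all minor-closed classes of countable graphs. Under the promise that all answer sets lie in the class, consistency is decidable if the class misses a finite grid, $\Sigma^0_1$-complete if it contains all finite grids but not the infinite one, and $\Sigma^1_1$-complete otherwise. Exactly in the first case, finite valid groundings can be computed whenever they exist. Our main tool is that every monadic second-order sentence with a countable model without an infinite grid minor has a model of finite treewidth.

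## 1 Introduction

Function symbols let answer set programming (ASP) describe unbounded time and recursive data, but they make groundings infinite and reasoning undecidable. Gerlach, Carral, and Hecher [2024], cited as [GCH], study two extremes. In general, consistency is $\Sigma^1_1$-complete, which they prove by tiling the infinite grid. For *frugal* programs, which have no infinite answer sets, it is $\Sigma^0_1$-complete. However, a single infinite timeline already destroys frugality.

**Example 1.** The following program opens finitely many jobs at each point in time and lets all of them meet.

$$
\begin{aligned}
&\mathit{time}(0). \qquad \mathit{time}(s(T))\leftarrow \mathit{time}(T). \qquad \mathit{job}(T,f(T))\leftarrow \mathit{time}(T).\\
&\mathit{job}(T,f(X))\leftarrow \mathit{job}(T,X),\neg \mathit{last}(X).\\
&\mathit{last}(X)\leftarrow \mathit{job}(T,X),\neg \mathit{job}(T,f(X)).\\
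&\mathit{done}(T)\leftarrow \mathit{job}(T,X),\mathit{last}(X). \qquad \leftarrow \mathit{time}(T),\neg \mathit{done}(T).\\
&\mathit{meet}(X,Y)\leftarrow \mathit{job}(T,X),\mathit{job}(T,Y).
\end{aligned}
$$

There is one answer set for each sequence $n_0,n_1,\dots$ of positive job counts. All of them are infinite, and unbounded sequences give infinite treewidth. Yet each is just a ray with a finite graph attached to every vertex, so none has the infinite grid as a minor.

We prove that this last property suffices for semi-decidability. In this sense, every proof of $\Sigma^1_1$-hardness has to build the infinite grid.

**Related Work.** The $\Sigma^1_1$-completeness of consistency goes back to Marek et al. [1994], and Cenzer et al. [2013] classify many related index sets. Restrictions with better behaviour include finitely ground programs [Calimeri et al., 2008], finitely recursive programs [Baselice et al., 2009], and bidirectional and FDNC programs [Eiter and Šimkus, 2009; 2010].

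Our decidability results follow an established route through second-order logic on tree-like structures [Courcelle, 1989], which Gottlob et al. [2021] use for stable models of guarded rules. Feller et al. [2023] develop the search through increasing width bounds as a general method. Our lower bounds adapt the tiling program of [GCH] and follow Seese [1991] in tracing undecidability to grid minors. The main new ingredient is the upper bound for programs like Example 1, where no finite width is assumed. It rests on Theorem 2, which to our knowledge has not appeared before.

**Contributions.** We consider safe normal programs whose answer sets are promised to lie in a minor-closed class $\mathcal C$ of countable graphs.

- In Section 3, we determine for every $\mathcal C$ whether consistency is decidable, $\Sigma^0_1$-complete, or $\Sigma^1_1$-complete. The two completeness results of [GCH] above are the cases of all graphs and of all finite graphs.
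- In Section 4, we apply the same distinction to recognising frugal and non-proliferous programs.
- In Section 5, we characterise the classes $\mathcal C$ on which finite valid groundings are computable. We also make the grounding procedure of [GCH], which is not computable in general, effective for all programs with at most one variable per rule head.

## 2 Preliminaries

**Answer Set Programming.** A *program* $P$ is a finite set of rules $H\leftarrow a_1,\dots,a_m,\neg a_{m+1},\dots,\neg a_n$. The head $H$ is one atom or, for *constraints*, empty. Atoms may contain function symbols. Rules are *safe*: each variable occurs in the positive body $a_1,\dots,a_m$. We write $\mathsf{Ground}(P)$ for the set of ground instances over the symbols of $P$.

An *interpretation* $I$ is a set of ground atoms. The *reduct* $P^I$ consists of the non-constraint rules of $\mathsf{Ground}(P)$ with no negated atom in $I$, stripped of their negative literals. Then $I$ is an *answer set* if it violates no constraint and is the least set closed under $P^I$. The *rank* of an atom in an answer set is the first round in which $P^I$ derives it.

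Following [GCH], $P$ is *frugal* if all its answer sets are finite, and *non-proliferous* if it has only finitely many finite answer sets. An atom is *forbidden* if it lies in no answer set. A *valid grounding* is a ground program with the same answer sets as $P$.

**Graphs.** All graphs are countable. A graph $H$ is a *minor* of $G$ if it arises from a subgraph of $G$ by contracting disjoint, connected, possibly infinite vertex sets. The *infinite grid* $\Gamma$ has vertex set $\mathbb N\times\mathbb N$ and joins points at distance one. Its restriction to $\{0,\dots,n-1\}^2$ is $\Gamma_n$. A graph is *grid-free* if $\Gamma$ is not a minor of it. A grid-free graph may contain every $\Gamma_n$.

A *tree decomposition* $(T,\beta)$ assigns a *bag* $\beta(t)$ of vertices to each node of a tree $T$. Each edge must lie in a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The *treewidth* is at most $k$ if some decomposition has only bags of size at most $k+1$. It is *finite* if this holds for some $k\in\mathbb N$. Graphs of finite treewidth are grid-free.

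Finitely many pairwise intersecting subtrees share a node. Hence every finite clique lies in a bag, and the bags of a subtree decompose the subgraph induced by their union.

**Monadic Second-Order Logic (MSO).** Structures are countable and have finite relational signatures. The empty structure is allowed. Graph notions apply to a structure through its *Gaifman graph*, which joins distinct elements that occur in a common tuple. MSO extends first-order logic by quantifiers over arbitrary sets of elements.

**Recap: Promise Problems.** We use the arithmetical and analytical hierarchies [Rogers, 1987]. For a class of programs, a problem is *in* $\Lambda$ if it agrees with some set in $\Lambda$ on that class. It is *$\Lambda$-hard* if the many-one reductions output only programs of that class.

## 3 Checking Consistency over Minor-Closed Classes

We first fix how answer sets are viewed as graphs.

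**Definition 1.** The vertices of the graph $G(I)$ of an interpretation $I$ are the atoms of $I$ and their subterms. Each atom and term is adjacent to its immediate arguments. For a class $\mathcal C$ of graphs, $P$ is a *$\mathcal C$-program* if $G(I)\in\mathcal C$ for every answer set $I$. A program is *grid-free* if the graphs of all its answer sets are.

A minor-closed class is *small* if it misses some $\Gamma_n$, *intermediate* if it contains every $\Gamma_n$ but not $\Gamma$, and *large* if it contains $\Gamma$.

From now on, $\mathcal C$ is an arbitrary minor-closed class.

**Theorem 1.** *Consistency for $\mathcal C$-programs is*

1. *decidable if $\mathcal C$ is small,*
2. *$\Sigma^0_1$-complete if $\mathcal C$ is intermediate, and*
3. *$\Sigma^1_1$-complete if $\mathcal C$ is large.*

*The lower bounds need only unary predicates, one constant, and one binary function symbol.*

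Thus the grid-free graphs form the greatest minor-closed class on which consistency is semi-decidable. They also form the greatest one on which it is arithmetical.

Sections 3.1 and 3.2 give the first two upper bounds, and the third is [GCH, Theorem 1]. Section 3.3 gives the lower bounds. The lemmas are proved in the appendix.

### 3.1 An Upper Bound for Small Classes

We rely on two known results. The first combines the excluded grid theorem with Thomas's compactness theorem for treewidth.

**Proposition 1** ([Robertson and Seymour, 1986; Thomassen, 1989]). *For each $n$ there is a $k$ such that every graph without a $\Gamma_n$ minor has treewidth at most $k$.*

**Proposition 2** ([Courcelle, 1989; Courcelle and Engelfriet, 2012]). *Let an MSO sentence $\varphi$ and $k\in\mathbb N$ be given.*

1. *It is decidable whether $\varphi$ has a model of treewidth at most $k$.*
2. *If it has one, then it has a model with a decidable MSO theory.*
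3. *It is decidable whether $\varphi$ has, up to isomorphism, only finitely many finite models of treewidth at most $k$.*

Item 2 is obtained from Courcelle's encoding of models as trees and the regular tree theorem of Rabin [1972]. Item 3 holds because the sizes of these finite models form an effectively semilinear set.

Let $\mathfrak S(I)$ be the structure on the vertices of $G(I)$ that labels each vertex with its outermost symbol and has binary relations $\mathit{Arg}_i$ leading to the $i$-th argument. Its Gaifman graph is $G(I)$, and it determines $I$ even when given only up to isomorphism.

**Lemma 1.** *From $P$ one can compute an MSO sentence $\varphi_P$ whose models are, up to isomorphism, the structures $\mathfrak S(I)$ for the answer sets $I$ of $P$. One can also compute sentences $\mathit{inf}$ and $\mathit{in}_a$, for each ground atom $a$, that express "$I$ is infinite" and "$a\in I$" on these structures.*

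If $\mathcal C$ is small, Proposition 1 gives a treewidth bound $k$ for its members. Applying Proposition 2(1) to $\varphi_P$ and $k$ then decides consistency.

### 3.2 An Upper Bound for Grid-Free Programs

The next theorem lets us use Proposition 2 although grid-free answer sets may have infinite treewidth.

**Theorem 2.** *Every MSO sentence with a countable grid-free model has a model of finite treewidth.*

We start from the following structure theorem, which is stated in the literature for the half-grid. Since the half-grid contains $\Gamma$, it applies to grid-free graphs.

**Proposition 3** ([Robertson et al., 1995, (2.6)]; see also [Albrechtsen et al., 2024, Corollary 1.2]). *Every grid-free graph has a tree decomposition $(T,\beta)$ with finite bags such that every ray $t_0t_1\dots$ of $T$ satisfies*
$$\liminf_{i\to\infty}|\beta(t_i)\cap\beta(t_{i+1})|<\infty .$$

We may assume that $T$ is countable, by keeping the subtree spanned by one covering node for each vertex and edge.

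The difficulty is that the limit inferior depends on the ray. So there need not be any $k$ for which the separators of size at most $k$ split the graph into parts of finite treewidth. We therefore cut repeatedly, with growing $k$.

**Definition 2.** A structure is *tame* if every MSO sentence true in it has a model of finite treewidth.

**Definition 3.** Let $\mathfrak A$ be a $\tau$-structure with a countable rooted tree decomposition $(T,\beta)$, and let $k\in\mathbb N$. Let $\alpha(t)$ be the intersection of $\beta(t)$ with the bag of its parent, and $\emptyset$ at the root. A node $t$ is a *cut* if $|\alpha(t)|\le k$. For each cut, fix an enumeration $a_{t,1},\dots,a_{t,|\alpha(t)|}$ of $\alpha(t)$.

Deleting the edges between cuts and their parents splits $T$ into subtrees. Let $R_t$ be the one with top node $t$, and let $V_t$ be the union of its bags. An *exit* of $R_t$ is a cut whose parent lies in $R_t$.

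Let $\tau_k$ extend $\tau$ by fresh unary symbols $\mathit{Port}_i$ and binary symbols $\mathit{Plug}_i$ for $1\le i\le k$. The *$k$-piece* $\mathfrak A_t$ is the $\tau_k$-structure consisting of

- the substructure of $\mathfrak A$ induced by $V_t$,
- the facts $\mathit{Port}_i(a_{t,i})$ for $i\le|\alpha(t)|$, and
- for each exit $e$, a new element $h_e$ with the facts $\mathit{Plug}_i(h_e,a_{e,i})$ for $i\le|\alpha(e)|$.

**Lemma 2.** *If all $k$-pieces are tame, then so is $\mathfrak A$.*

The idea is that "these pieces can be plugged together into a model of $\varphi$" is an MSO property of their disjoint union. It therefore survives when the pieces are replaced by finitely many representatives of finite treewidth.

*Proof of Theorem 2.* Suppose that $\mathfrak A$ is grid-free but not tame. Take a countable decomposition $(T,\beta)$ from Proposition 3 and choose a root. The *weight* of an edge $st$ of $T$ is $|\beta(s)\cap\beta(t)|$.

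A structure, over any signature, *lives on* a subtree $S$ of $T$ if it has a tree decomposition of the following form. It consists of $S$ with its original bags, together with countably many *extra leaves* attached to nodes of $S$. The bag of an extra leaf has at most one element outside the bag of its neighbour.

Call $S$ *wild* if some structure that is not tame lives on it. Then $T$ is wild. A one-node subtree $\{r\}$ is never wild, since every structure living on it has treewidth at most $|\beta(r)|$.

We first show

> (†) For every wild $S$ and every $k$, there is a wild subtree $S'\subseteq S$ all of whose edges have weight greater than $k$.

Let $\mathfrak B$ live on $S$ and not be tame. Root its decomposition at the top node of $S$. By Lemma 2, some $k$-piece $\mathfrak B_t$ is not tame. The piece at an extra leaf is finite, so $t\in S$. Put $S'=R_t\cap S$. No node of $S'$ other than $t$ is a cut, so all edges of $S'$ have weight greater than $k$.

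The bags of $R_t$ decompose $\mathfrak B_t$ without its elements $h_e$. For each exit $e$, attach a leaf with bag $\alpha(e)\cup\{h_e\}$ to the parent of $e$. This parent lies in $S'$, because extra leaves have no children, and its bag contains $\alpha(e)$. Thus $\mathfrak B_t$ lives on $S'$, which proves (†).

By (†), there are wild subtrees $T=S_0\supseteq S_1\supseteq\cdots$ such that all edges of $S_{k+1}$ have weight greater than $k$. No node $r$ lies in all of them. Indeed, for $k=|\beta(r)|$ the tree $S_{k+1}$ has no edge at $r$, so it would be $\{r\}$, which is not wild.

Let $r_k$ be the top node of $S_k$. Each $r_{k+1}$ equals $r_k$ or is a descendant of it, and the sequence is not eventually constant. Hence these nodes lie on a ray. For each $k$, the tail of the ray from $r_k$ lies in $S_k$, because $S_k$ is connected and contains $r_\ell$ for all $\ell\ge k$. So the weights along the ray tend to infinity, contradicting Proposition 3. ∎

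**Corollary 1.** *A program has a grid-free answer set iff it has one of finite treewidth. This property is semi-decidable, and it implies that the program has a decidable answer set.*

*Proof.* The equivalence follows from Theorem 2 applied to $\varphi_P$. To semi-decide the property, run the test of Proposition 2(1) for $k=0,1,2,\dots$ and accept when it first succeeds. In that case, Proposition 2(2) gives an answer set for which the truth of the sentences $\mathit{in}_a$ is decidable. ∎

All members of an intermediate class are grid-free, so this proves the upper bound in Theorem 1(2).

**Example 2.** Add any finite set of constraints to Example 1. If some answer set survives, then by Corollary 1 so does one whose job counts $n_i$ are bounded.

### 3.3 Lower Bounds for Intermediate and Large Classes

We need reductions whose answer sets are themselves minors of grids. The tiling program of [GCH] relates every number to every other one, so its answer sets are not planar. We therefore build the grid out of shared subterms.

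**Definition 4.** A *tiling system* $\mathfrak T$ has a finite non-empty set $\Theta$ of tiles and relations $\mathit{HI},\mathit{VI}\subseteq\Theta^2$. A *tiling* of $D\subseteq\mathbb N^2$ is a map $f\colon D\to\Theta$ with $(f(i,j),f(i+1,j))\notin \mathit{HI}$ and $(f(i,j),f(i,j+1))\notin \mathit{VI}$ wherever these are defined. We use two variants.

- Given $\theta_0\in\Theta$, a *recurring solution* is a tiling of $\mathbb N^2$ with $f(0,j)=\theta_0$ for infinitely many $j$.
- Given $\Theta_W,\Theta_S,\Theta_E,\Theta_N\subseteq\Theta$, a *framed solution* is a tiling of some rectangle $\{0,\dots,m\}\times\{0,\dots,n\}$ whose left, bottom, right, and top sides use only tiles from these four sets, respectively.

**Proposition 4** ([Harel, 1986, Theorem 6.4]). *The existence of a recurring solution is $\Sigma^1_1$-hard.*

The next lemma is the standard encoding of computations as tilings.

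**Lemma 3.** *The existence of a framed solution is $\Sigma^0_1$-hard, even for systems with at most one such solution. Having only finitely many framed solutions is $\Sigma^0_2$-hard.*

We represent the position $(i,j)$ by the term
$$[i,j]=g([i-1,j],[i,j-1]),\qquad\text{where }[-1,j]=[i,-1]=c .$$

**Definition 5.** The programs $P^{\mathrm{rec}}_{\mathfrak T}$ and $P^{\mathrm{fr}}_{\mathfrak T}$ both contain the fact $\mathit{Cell}(g(c,c))$ and the rules

$$
\begin{aligned}
&\mathit{Cell}(g(g(X,c),c))\leftarrow \mathit{Cell}(g(X,c)),\neg \mathit{East}(g(X,c)) &&(1)\\
&\mathit{Cell}(g(c,g(c,Y)))\leftarrow \mathit{Cell}(g(c,Y)),\neg \mathit{North}(g(c,Y)) &&(2)\\
&\mathit{Cell}(g(g(X,Z),g(Z,Y)))\leftarrow \mathit{Cell}(Z),\mathit{Cell}(g(X,Z)),\mathit{Cell}(g(Z,Y)) &&(3)\\
&\mathit{Tile}_\theta(X)\leftarrow \mathit{Cell}(X),\{\neg \mathit{Tile}_{\theta'}(X)\mid\theta'\ne\theta\}\quad\text{for }\theta\in\Theta &&(4)\\
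&\leftarrow \mathit{Tile}_\theta(X),\mathit{Tile}_{\theta'}(g(X,Y))\quad\text{for }(\theta,\theta')\in \mathit{HI} &&(5)\\
&\leftarrow \mathit{Tile}_\theta(Y),\mathit{Tile}_{\theta'}(g(X,Y))\quad\text{for }(\theta,\theta')\in \mathit{VI}. &&(6)
\end{aligned}
$$

The program $P^{\mathrm{rec}}_{\mathfrak T}$ adds the recurrence test of [GCH]:

$$
\begin{aligned}
&\mathit{Below}(Y)\leftarrow \mathit{Tile}_{\theta_0}(g(c,Y)). \qquad \mathit{Below}(Y)\leftarrow \mathit{Below}(g(c,Y)). &&(7)\\
&\leftarrow \mathit{Cell}(g(c,Y)),\neg \mathit{Below}(g(c,Y)). &&(8)
\end{aligned}
$$

The program $P^{\mathrm{fr}}_{\mathfrak T}$ instead adds

$$
\begin{aligned}
&\mathit{East}(g(X,c))\leftarrow \mathit{Cell}(g(X,c)),\neg \mathit{Cell}(g(g(X,c),c)) &&(9)\\
&\mathit{North}(g(c,Y))\leftarrow \mathit{Cell}(g(c,Y)),\neg \mathit{Cell}(g(c,g(c,Y))) &&(10)\\
&\mathit{East}(g(X,Y))\leftarrow \mathit{Cell}(g(X,Y)),\mathit{East}(Y) &&(11)\\
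&\mathit{North}(g(X,Y))\leftarrow \mathit{Cell}(g(X,Y)),\mathit{North}(X) &&(12)\\
&\mathit{Done}(c)\leftarrow \mathit{East}(X),\mathit{North}(X). \qquad \leftarrow\neg \mathit{Done}(c). &&(13)\\
&\leftarrow \mathit{Tile}_\theta(g(c,Y))\ \text{ for }\theta\notin\Theta_W. \qquad \leftarrow \mathit{Tile}_\theta(g(X,c))\ \text{ for }\theta\notin\Theta_S. &&(14)\\
&\leftarrow \mathit{Tile}_\theta(X),\mathit{East}(X)\ \text{ for }\theta\notin\Theta_E. \qquad \leftarrow \mathit{Tile}_\theta(X),\mathit{North}(X)\ \text{ for }\theta\notin\Theta_N. &&(15)
\end{aligned}
$$

**Lemma 4.** *The answer sets of $P^{\mathrm{rec}}_{\mathfrak T}$ correspond bijectively to the recurring solutions. Their graphs contain $\Gamma$ and are minors of $\Gamma$. The answer sets of $P^{\mathrm{fr}}_{\mathfrak T}$ correspond bijectively to the framed solutions. Their graphs are minors of finite grids.*

So $P^{\mathrm{fr}}_{\mathfrak T}$ is a frugal $\mathcal C$-program whenever $\mathcal C$ is not small, and $P^{\mathrm{rec}}_{\mathfrak T}$ is a $\mathcal C$-program whenever $\mathcal C$ is large. Lemma 3 and Proposition 4 now complete the proof of Theorem 1.

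## 4 Recognising Frugal and Non-Proliferous Programs

In general, being frugal is $\Pi^1_1$-complete and being non-proliferous is $\Sigma^0_2$-complete [GCH, Theorems 3 and 2]. Here too, only the infinite grid leads out of the arithmetical hierarchy.

**Theorem 3.** *For $\mathcal C$-programs, these properties have the following complexity.*

| | $\mathcal C$ small | $\mathcal C$ intermediate | $\mathcal C$ large |
|---|---|---|---|
| frugal | decidable | in $\Pi^0_1$ | $\Pi^1_1$-complete |
| non-proliferous | decidable | $\Sigma^0_2$-complete | $\Sigma^0_2$-complete |
| both | decidable | $\Sigma^0_2$-complete | $\Pi^1_1$-complete |

*For the class of all grid-free graphs, being frugal is $\Pi^0_1$-complete.*

*Proof.* If $\mathcal C$ is small, take $k$ from Proposition 1. Apply Proposition 2(1) to $\varphi_P\wedge\mathit{inf}$ and Proposition 2(3) to $\varphi_P$.

If $\mathcal C$ is intermediate, Theorem 2 shows that $P$ has an infinite answer set iff $\varphi_P\wedge\mathit{inf}$ has a model of finite treewidth. This is semi-decidable, so being frugal is in $\Pi^0_1$. The remaining upper bounds follow from this one and the two general bounds above.

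For the lower bounds, $P^{\mathrm{fr}}_{\mathfrak T}$ is always frugal, and it is non-proliferous iff there are only finitely many framed solutions. Lemma 3 thus gives all $\Sigma^0_2$ entries. All answer sets of $P^{\mathrm{rec}}_{\mathfrak T}$ are infinite. It is therefore always non-proliferous, and frugal iff there is no recurring solution. This gives the $\Pi^1_1$ entries.

Finally, add $N(d)$ and $N(s(X))\leftarrow N(X)$ to $P^{\mathrm{fr}}_{\mathfrak T}$, using fresh symbols. The graph of each answer set is now the disjoint union of a finite graph and an infinite tree. So the program is grid-free, and it is frugal iff there is no framed solution. ∎

Hardness of frugality cannot hold for every intermediate class, since the finite graphs form such a class. We also note that our promise is exactly as hard to check as frugality.

**Proposition 5.** *Deciding whether a program is grid-free is $\Pi^1_1$-complete.*

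*Proof.* A program fails to be grid-free iff there exist an answer set and a family of vertex sets witnessing a $\Gamma$ minor in its graph. These conditions are arithmetical in the two objects, which gives membership. By Lemma 4, $P^{\mathrm{rec}}_{\mathfrak T}$ is grid-free iff there is no recurring solution. ∎

## 5 Computable Grounding Procedures

The procedure $\mathsf{GroundNotForbidden}$ of [GCH] maintains a set $A$ of atoms, initially empty. In each round, it considers all rules of $\mathsf{Ground}(P)$ whose positive body lies in $A$ at the start of the round. If such a rule has a head that is not forbidden, it outputs the rule and adds the head to $A$. Otherwise, it outputs the body as a constraint. It stops when a round leaves $A$ unchanged.

**Proposition 6** ([GCH, Theorem 7 and Proposition 5]). *The output is a valid grounding. If $P$ is frugal and non-proliferous, the procedure stops with finite output.*

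Conversely, a finite ground program has finitely many answer sets, all finite. So the last row of Theorem 3 classifies the existence of a finite valid grounding. We now ask when one can be computed.

### 5.1 Limits of Computable Grounding

**Theorem 4.** *For $\mathcal C$-programs, deciding whether a ground atom is forbidden is decidable if $\mathcal C$ is small, $\Pi^0_1$-complete if it is intermediate, and $\Pi^1_1$-complete if it is large.*

*Proof.* An atom $a$ is forbidden iff $P\cup\{\leftarrow\neg a\}$ is inconsistent, and this is again a $\mathcal C$-program. Theorem 1 gives the upper bounds. For hardness, the programs of Definition 5 are inconsistent iff $\mathit{Cell}(g(c,c))$ is forbidden. ∎

**Theorem 5.** *There is an algorithm that computes a finite valid grounding for every $\mathcal C$-program that has one iff $\mathcal C$ is small. In that case, $\mathsf{GroundNotForbidden}$ is such an algorithm, and one can decide beforehand whether it will stop.*

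*Proof.* Let $\mathcal C$ be small. By safety, each round considers a finite, computable set of rules, and by Theorem 4 it can be carried out. By Proposition 6 and its converse, the procedure stops iff $P$ is frugal and non-proliferous. This is decidable by Theorem 3.

If $\mathcal C$ is not small, take the systems from Lemma 3 with at most one framed solution. Each $P^{\mathrm{fr}}_{\mathfrak T}$ is then a frugal and non-proliferous $\mathcal C$-program, so it has a finite valid grounding. Computing and solving that grounding would decide a $\Sigma^0_1$-hard problem. ∎

### 5.2 A Syntactic Criterion

Our algorithms for small classes need only $P$ and a bound on the treewidth of its answer sets. Sometimes the bound can be read off the rules. Borrowing a term from existential rules [Baget et al., 2011], call a program *frontier-one* if each rule head contains at most one distinct variable. Bodies, arities, and the nesting of terms are unrestricted. Examples 1, 4, and 6 of [GCH] are frontier-one.

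**Lemma 5.** *From a frontier-one program, one can compute a bound on the treewidth of all its answer sets.*

**Theorem 6.** *For frontier-one programs, it is decidable whether the program is consistent, frugal, or non-proliferous, and whether an atom is forbidden. Moreover, there is an algorithm that always halts and either returns a finite valid grounding or correctly reports that none exists.*

*Proof.* Run the algorithms for small classes from Theorems 1, 3, 4, and 5 with the bound from Lemma 5. ∎

The number of head variables is optimal, since the $\Sigma^1_1$-hardness proof of [GCH] uses at most two variables per rule.

## 6 Conclusion

We have extended the semi-decidability of consistency from frugal programs to all grid-free programs, and shown that no larger minor-closed class allows this. Among minor-closed classes, arbitrarily large finite grids are the only obstacle to decidability and to computable grounding. The infinite grid is the only obstacle to semi-decidability.

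**Future Research Directions.** Our procedures go through MSO and are not meant to be efficient. A direct automata construction for frontier-one programs could give a practical, complete test for forbidden atoms. It would also be useful to find syntactic conditions that guarantee grid-freeness and cover programs like Example 1.

## References

- S. Albrechtsen, R. W. Jacobs, P. Knappe, M. Pitz. Linked tree-decompositions into finite parts. arXiv:2405.06753, 2024.
- J.-F. Baget, M. Leclère, M.-L. Mugnier, E. Salvat. On rules with existential variables: Walking the decidability line. *Artif. Intell.* 175, 2011.
- S. Baselice, P. A. Bonatti, G. Criscuolo. On finitely recursive programs. *Theory Pract. Log. Program.* 9, 2009.
- F. Calimeri, S. Cozza, G. Ianni, N. Leone. Computable functions in ASP: Theory and implementation. *ICLP*, 2008.
- D. Cenzer, V. W. Marek, J. B. Remmel. Index sets for finite normal predicate logic programs. arXiv:1303.6555, 2013.
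- B. Courcelle. The monadic second-order logic of graphs, II: Infinite graphs of bounded width. *Math. Systems Theory* 21, 1989.
- B. Courcelle, J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.
- T. Eiter, M. Šimkus. Bidirectional answer set programs with function symbols. *IJCAI*, 2009.
- T. Eiter, M. Šimkus. FDNC: Decidable nonmonotonic disjunctive logic programs with function symbols. *ACM Trans. Comput. Log.* 11, 2010.
- T. Feller, T. S. Lyon, P. Ostropolski-Nalewaja, S. Rudolph. Decidability of querying first-order theories via countermodels of finite width. arXiv:2304.06348, 2023.
- [GCH] L. Gerlach, D. Carral, M. Hecher. Finite groundings for ASP with functions: A journey through consistency. *IJCAI*, 2024. arXiv:2405.15794.
- G. Gottlob, A. Hernich, C. Kupke, T. Lukasiewicz. Stable model semantics for guarded existential rules and description logics: Decidability and complexity. *J. ACM* 68, 2021.
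- D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *J. ACM* 33, 1986.
- V. W. Marek, A. Nerode, J. B. Remmel. The stable models of a predicate logic program. *J. Log. Program.* 21, 1994.
- M. O. Rabin. *Automata on Infinite Objects and Church's Problem*. AMS, 1972.
- N. Robertson, P. D. Seymour. Graph minors V: Excluding a planar graph. *J. Combin. Theory Ser. B* 41, 1986.
- N. Robertson, P. D. Seymour, R. Thomas. Excluding infinite clique minors. *Mem. Amer. Math. Soc.* 118, 1995.
- H. Rogers. *Theory of Recursive Functions and Effective Computability*. MIT Press, 1987.
- D. Seese. The structure of the models of decidable monadic theories of graphs. *Ann. Pure Appl. Logic* 53, 1991.
- S. Shelah. The monadic theory of order. *Ann. of Math.* 102, 1975.
- C. Thomassen. Configurations in graphs of large minimum degree, connectivity, or chromatic number. *Ann. New York Acad. Sci.* 555, 1989.
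- I. Walukiewicz. Monadic second-order logic on tree-like structures. *Theoret. Comput. Sci.* 275, 2002.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Use one label for each predicate, function symbol, and constant of $P$. *Successors* refer to the relations $\mathit{Arg}_i$. The following conditions are expressible in MSO.

1. Each element has exactly one label. If the label has arity $n$, the element has exactly one $\mathit{Arg}_i$-successor for $i\le n$ and none for $i>n$. No successor has a predicate label.
2. Every non-empty set has an element with no successor in that set.
3. Elements with the same label and the same $\mathit{Arg}_i$-successor for each $i$ are equal.
4. Every element is reachable from an element with a predicate label.

By 1 and 2, well-founded recursion assigns to each element a ground term or atom that it *denotes*. By 3, this assignment is injective. With 4, the models of these conditions are therefore exactly the copies of the structures $\mathfrak S(I)$, for interpretations $I$ over the symbols of $P$.

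For an atom $a(\bar X)$, there is a first-order formula saying that $y$ denotes the instance of $a$ under the terms denoted by $\bar x$. For ground $a$, this yields $\mathit{in}_a$. If $a$ uses symbols outside $P$, let $\mathit{in}_a$ be false.

For a set $Z$ of predicate-labelled elements, let $\mathit{Closed}(Z)$ state the following for every rule with a head and all elements $\bar x$ denoting terms. If each positive body atom is denoted by an element of $Z$, and no negated atom is denoted by any element, then the head is denoted by an element of $Z$.

By safety, a ground instance whose positive body lies in $I$ maps all variables to elements of $\mathfrak S(I)$. So $\mathit{Closed}(Z)$ holds iff $Z$ is closed under $P^I$. Satisfaction of constraints is expressed in the same way.

Let $\varphi_P$ assert conditions 1–4, that no constraint is violated, that the set of all predicate-labelled elements is closed, and that no proper subset of it is closed. Intersections of closed sets are closed, so this says that $I$ is an answer set.

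Let $\mathit{inf}$ assert that there is a non-empty set in which every element is a successor of some element of the set. Such a set contains terms of unbounded depth, so $I$ is infinite. Conversely, let $I$ be infinite. There are finitely many elements of each depth, and each element of depth $d+1$ has a successor of depth $d$. König's lemma gives an infinite sequence in which each element is a successor of the next, and its elements form the required set. ∎

### A.2 Proof of Lemma 2

We show that tameness is preserved by disjoint unions and by plugging pieces together. The first step uses the composition method [Shelah, 1975].

**Lemma 6.** *A disjoint union of countably many tame structures over one signature is tame.*

*Proof.* Let $\varphi$ have quantifier rank $q$ and hold in $\bigsqcup_j\mathfrak A_j$. Agreement on all MSO sentences of rank at most $q$ is an equivalence with finitely many classes, each definable by a sentence. By tameness, every class that contains some $\mathfrak A_j$ contains a structure of finite treewidth. Fix one for each such class, and let $\mathfrak A'_j$ be the one chosen for $\mathfrak A_j$.

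Only finitely many structures were chosen, so $\bigsqcup_j\mathfrak A'_j$ has finite treewidth. Duplicator wins the $q$-round MSO Ehrenfeucht–Fraïssé game on the two unions by following a winning strategy in each pair of summands. Hence $\varphi$ holds in $\bigsqcup_j\mathfrak A'_j$. ∎

**Definition 6.** A *kit* is a non-empty $\tau_k$-structure $\mathfrak M$ in which the sets $\mathit{Port}_i$ are pairwise disjoint and each $\mathit{Plug}_i$ is a partial function. Let $M$ be its domain. For $w\in M^*$ and $h,p,a\in M$, put
$$whp\rightsquigarrow wa\quad\text{if }\mathit{Port}_i(p)\text{ and }\mathit{Plug}_i(h,a)\text{ for some }i .$$
This is a partial function that shortens words. Let $\pi(u)$ be the last word of the $\rightsquigarrow$-chain starting at $u$.

For $X\subseteq M^+$, the $\tau$-structure $\mathfrak M[X]$ has domain $\pi(X)$. A symbol $R\in\tau$ holds exactly on the tuples $(\pi(wa_1),\dots,\pi(wa_r))$ such that $R(a_1,\dots,a_r)$ holds in $\mathfrak M$ and $wa_1,\dots,wa_r\in X$.

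**Lemma 7.** *If a kit $\mathfrak M$ has finite treewidth, then so does every $\mathfrak M[X]$.*

*Proof.* Take a decomposition of $\mathfrak M$ with bags of size at most $m$. Let $N(h)$ be the set of the at most $k$ elements to which $h$ has a plug. For every $h$, add $N(h)$ to all bags that originally contain $h$. Since $h$ shares a bag with each member of $N(h)$, the result $(T,\beta)$ is still a decomposition. Its bags have size at most $m(k+1)$, and each $N(h)$ lies in a bag.

For each $w\in M^*$, take a copy $T_w$ of $T$ with bags $w\beta(t)$. For each $w\in M^*$ and $h\in M$, add $wN(h)$ to all bags of $T_{wh}$. Then join $T_{wh}$ by one edge to a node of $T_w$ whose bag contains $wN(h)$.

This gives a tree with bags of size at most $m(k+1)+k$. A word $wa$ occurs in a subtree of $T_w$ and in some whole copies $T_{wh}$ attached to that subtree. So its occurrences are connected. Moreover, $u$ and $v$ share a bag whenever $u\rightsquigarrow v$. Hence the nodes whose bags meet a fibre $\pi^{-1}(v)$ are connected too.

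Each tuple $(wa_1,\dots,wa_r)$ from Definition 6 lies in a bag of $T_w$. Applying $\pi$ to all bags and intersecting with $\pi(X)$ therefore gives a decomposition of $\mathfrak M[X]$ with the same bound. ∎

The *iteration* $\mathfrak M^*$ has domain $M^*$ and the relation $\mathit{son}=\{(w,wa)\mid w\in M^*,a\in M\}$. For each relation $R$ of $\mathfrak M$, it also has
$$R^*=\{(wa_1,\dots,wa_r)\mid w\in M^*,\ (a_1,\dots,a_r)\in R\}.$$
We use the theorem of Shelah, Stupp, and Muchnik in its uniform version.

**Proposition 7** ([Walukiewicz, 2002]). *For every MSO sentence $\chi$ there is an MSO sentence $\hat\chi$ such that, for all structures $\mathfrak M$ of the given signature, $\mathfrak M^*\models\chi$ iff $\mathfrak M\models\hat\chi$.*

**Lemma 8.** *If a kit $\mathfrak M$ is tame, then so is every $\mathfrak M[X]$.*

*Proof.* Let $\varphi$ hold in $\mathfrak M[X]$. In the iteration of any kit $\mathfrak N$, the relation $u\rightsquigarrow v$ is defined by
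$$\bigvee_{i=1}^{k}\Big(\mathit{Port}_i^*(u)\wedge\exists z\,\big(\mathit{son}(z,u)\wedge \mathit{Plug}_i^*(z,v)\big)\Big).$$
Reachability is expressible in MSO, so $\pi$ is definable. Hence the domain and the relations of $\mathfrak N[Y]$ are definable in $\mathfrak N^*$ from the parameter $Y$, by formulas that do not depend on $\mathfrak N$.

Substitute these definitions into $\varphi$, relativise its quantifiers to $\pi(Y)$, and quantify existentially over sets $Y$ of non-empty words. The resulting sentence $\chi$ holds in $\mathfrak N^*$ iff some $\mathfrak N[Y]$ satisfies $\varphi$.

Let $\psi$ be the conjunction of $\hat\chi$ with the first-order sentence defining kits. Then $\mathfrak M\models\psi$. By tameness, $\psi$ has a model $\mathfrak N$ of finite treewidth. This model is a kit, and some $\mathfrak N[Y]$ satisfies $\varphi$. By Lemma 7, $\mathfrak N[Y]$ has finite treewidth. ∎

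*Proof of Lemma 2.* The empty structure is tame, so let $\mathfrak A$ be non-empty. The disjoint union $\mathfrak M$ of all $k$-pieces is a kit, and it is tame by Lemma 6. By Lemma 8, it suffices to find $X$ with $\mathfrak M[X]\cong\mathfrak A$.

Write $a^t$ for the copy of $a\in V_t$ in $\mathfrak A_t$. Let $w_t$ be the empty word if $t$ is the root, and let $w_e=w_th_e$ for each exit $e$ of $R_t$. Put
$$X=\{w_ta^t\mid t\text{ is a cut and }a\in V_t\}.$$

For an element $a$ of $\mathfrak A$, let $t(a)$ be the cut for which $R_{t(a)}$ contains the topmost node with $a$ in its bag. Then $a\notin\alpha(t(a))$, so $a^{t(a)}$ is not a port.

Now let $a\in V_e$ for a cut $e\ne t(a)$. The nodes whose bags contain $a$ are connected, so $a\in\alpha(e)$. If $e$ is an exit of $R_t$, it follows that $a\in V_t$ and
$$w_ea^e=w_th_ea^e\rightsquigarrow w_ta^t .$$
By induction on the length of $w_e$, we get $\pi(w_ea^e)=w_{t(a)}a^{t(a)}$ whenever $a\in V_e$.

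Thus $a\mapsto w_{t(a)}a^{t(a)}$ is a bijection from the domain of $\mathfrak A$ onto $\pi(X)$. Every tuple of $\mathfrak A$ lies in a bag and hence in a piece, and every $\tau$-tuple of a piece is a copy of a tuple of $\mathfrak A$. So this bijection is an isomorphism. ∎

### A.3 Proof of Lemma 3

Consider a deterministic linear bounded automaton with initial state $q_0$. It starts on the left marker of ${\vdash}w{\dashv}$, where $w\in\{0,1\}^*$, never moves beyond the markers, and halts when it accepts. Write configurations as words over the set $\Delta$ of tape symbols and pairs of a state and a tape symbol.

Each letter of the next configuration is a function $\delta(x,y,z)$ of the letter $y$ at the same position and its neighbours $x,z$. Here $\#$ stands for a missing neighbour. Leave $\delta$ undefined if $y$ carries a halting state.

The tiles are the triples $(x,y,z)$ with $y\in\Delta$ and $x,z\in\Delta\cup\{\#\}$. A tile $(x',y',z')$ may stand to the right of $(x,y,z)$ iff $x'=y$ and $y'=z$. It may stand above it iff $y'=\delta(x,y,z)$. The four sides are restricted as follows.

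- $\Theta_W$ requires $x=\#$, and $\Theta_E$ requires $z=\#$.
- $\Theta_S$ requires $y=(q_0,{\vdash})$ if $x=\#$, requires $y={\dashv}$ if $z=\#$, and requires $y\in\{0,1\}$ if neither holds.
- $\Theta_N$ requires that $y$ carries no state other than the accepting one.

In a framed solution, the bottom row spells an initial configuration. Each further row spells the successor of the row below, and the top row is accepting. So framed solutions correspond bijectively to accepted words.

From a deterministic Turing machine, one can construct such an automaton that accepts exactly the codes of its halting computations, with one code per computation. There are then finitely many framed solutions iff the machine halts on finitely many inputs, which is $\Sigma^0_2$-hard [Rogers, 1987]. If the automaton also checks that the coded computation starts on the empty input, there is at most one framed solution. It exists iff the machine halts on the empty input. ∎

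### A.4 Proof of Lemma 4

For $i,j\ge0$, the leftmost and rightmost branches of $[i,j]$ have lengths $i+1$ and $j+1$. So these terms are distinct. Among them, only $[i+1,j]$ has first argument $[i,j]$, and only $[i,j+1]$ has second argument $[i,j]$.

On such terms, rule (1) derives $[i+1,0]$ from $[i,0]$, and rule (2) derives $[0,j+1]$ from $[0,j]$. Rule (3) derives $[i+1,j+1]$ from $[i,j]$, $[i,j+1]$, and $[i+1,j]$. By induction on ranks, all *Cell* atoms of an answer set have the form $\mathit{Cell}([i,j])$.

The cells of the bottom row and of the left column form non-empty initial segments $J,K$ of $\mathbb N$. Induction on $i+j$ shows that the set of all cells is $J\times K$. Rule (4) gives each cell exactly one tile, and (5) and (6) hold iff these tiles form a tiling.

*The recurring program.* No *East* or *North* atom is derivable, so $J=K=\mathbb N$. Given the tiles, rules (7) derive exactly the atoms $\mathit{Below}([0,j])$, $j\ge-1$, for which some $(0,j')$ with $j'>j$ carries $\theta_0$. So (8) holds iff the tiling is recurring. Each answer set thus yields a recurring solution and is determined by it.

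Conversely, for a recurring solution, take the *Cell*, *Tile*, and *Below* atoms just described. The reduct derives exactly these atoms, and no constraint is violated.

*The framed program.* The atom $\mathit{East}(c)$ is not derivable. By (9) and (11), *East* therefore marks exactly the cells of column $\max J$ if $J$ is finite, and nothing otherwise. The same holds for *North* and row $\max K$. So (13) holds iff $J$ and $K$ are both finite, and then (14) and (15) express the conditions on the sides. Each answer set thus yields a framed solution and is determined by it.

Conversely, for a framed solution, take its *Cell* and *Tile* atoms, these *East* and *North* atoms, and $\mathit{Done}(c)$. In the reduct, (1) and (2) extend the two axes exactly to the ends of the rectangle. The other rules then derive exactly the remaining atoms, and no constraint is violated.

*The graphs.* Let $p$ be the number of predicates, and let $\Gamma^+$ be $\Gamma$ with $p$ leaves attached to every vertex. Then $\Gamma^+$ is a minor of $\Gamma$. To see this, put $s=p+1$ and represent $(i,j)$ by the connected set
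$$\{(si+x,sj),\,(si,sj+x)\mid 0\le x<s\}.$$
Represent its leaves by the vertices $(si+x,sj+1)$ for $1\le x\le p$.

In $\Gamma^+$, contract the two axes to a single vertex $c$, and name the vertex $(i+1,j+1)$ by $[i,j]$. All atoms are unary, so they are leaves of $G(I)$, with at most $p$ at each term. Hence $G(I)$ is a subgraph of the contracted graph, and so a minor of $\Gamma$.

For the recurring program, the terms $[i,j]$ span a copy of $\Gamma$. For the framed program, $G(I)$ is finite. It is therefore a minor of a finite subgraph of $\Gamma$, and thus of some $\Gamma_n$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5

We treat atoms as terms. Constants, variables, and nullary atoms have depth $0$. Let $d\ge1$ bound the depth of the heads of $P$, and let $n$ be the total number of their subterms. Let $L$ be the finite set of ground terms and atoms of depth at most $2d$ over the symbols of $P$.

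Fix an answer set $I$. For a vertex of $G(I)$ of positive depth, let its *parent* be its first argument of maximal depth. This defines a forest $F$ on the vertices.

Let $v\notin L$ be a vertex. Choose an atom of least rank in $I$ that has $v$ as a subterm. It is derived as an instance $H[X/t]$ of a head $H$, which is not ground because $v$ has depth greater than $d$. By safety, $t$ occurs in an atom of smaller rank. So $t$ is a vertex and $v$ is not a subterm of $t$. Hence $v=u[X/t]$ for a subterm $u\ne X$ of $H$. Since $v\notin L$, the term $u$ contains $X$ and $t$ has depth greater than $d$.

Let $u'\ne X$ be a subterm of $u$ that contains $X$. Its ground arguments have depth at most $d$, while its other arguments have depth greater than $d$ after substitution. So the parent of $u'[X/t]$ is $u''[X/t]$ for an argument $u''$ of $u'$ that contains $X$. By induction, $u'[X/t]$ is a descendant of $t$ in $F$ at distance at most $d$. This has two consequences.

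1. The vertex $v$ and all its arguments outside $L$ equal $t$ or are descendants of $t$ at distance at most $d$.
2. Each vertex $w$ has at most $b=|L|+dn$ children in $F$. Indeed, a child outside $L$ has the form $u[X/t]$, where $t$ is $w$ or one of its $d-1$ nearest ancestors.

Give each node $w$ of $F$ the bag consisting of $w$, its descendants at distance at most $d$, and all vertices in $L$. Join the roots of $F$ to a new node whose bag consists of the vertices in $L$.

A vertex in $L$ lies in all bags, and any other vertex lies in the bags of a path. The edges from a vertex in $L$ to its arguments stay within $L$. All other edges are covered by item 1. So this is a tree decomposition of $G(I)$. Its bags have size at most $|L|+(b+1)^d$, which is computable from $P$ and independent of $I$. ∎
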